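# Double Local-to-Unity: Exact Thresholds and Stable Limits under Nearly Nonstationary Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines exactly how much volatility persistence the moderate-deviation theory of least squares can tolerate. The autoregressive root is $1\pm c/k_n$, and log-volatility is a Gaussian autoregression with stationary variance $v_n$. Sarkar and Wells (2025) obtained Gaussian and Cauchy limits when $v_n=o(\log\min\{k_n,n/k_n\})$. We give necessary and sufficient conditions for both limits, with no restriction on the growth of $v_n$ and only two moments on the innovations. In the nearly stationary regime, the Gaussian limit holds if and only if a winsorized kurtosis of volatility is $o(k_n)$. In the mildly explosive regime, the Cauchy limit holds if and only if $\limsup v_n/\log k_n\le2$. For logarithmically growing $v_n$ we also find the rates and limit laws beyond these thresholds. They include stable laws and ratios of stable laws, even when the errors have all moments.

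## 1 Introduction

Asset prices are persistent, and so are their volatilities. For a homoskedastic autoregression with root $\rho_n=1\pm c/k_n$, where $k_n\to\infty$ and $k_n=o(n)$, Phillips and Magdalinos (2007) proved that least squares is asymptotically normal below unity and asymptotically Cauchy above it; see also Giraitis and Phillips (2006).

Later work relaxed the assumptions on the errors. Andrews and Guggenberger (2012) allow stationary conditional heteroskedasticity. Magdalinos and Petrova (2024) give sufficient conditions for the Cauchy limit with heteroskedastic triangular arrays, and Yu and Kejriwal (2024) study mildly explosive inference under unconditional heteroskedasticity. Aue and Horváth (2007) obtain a ratio of stable variables for i.i.d. errors with infinite variance.

The closest work is Sarkar and Wells (2025, Theorems 3.5 and 4.4), henceforth SW. They let the log-volatility coefficient be $\phi_n=1-d/\log r_n$ and recover both classical limits, assuming fourth moments and

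$$r_n^q=o(k_n),\qquad k_nr_n^q=o(n)\qquad\text{for every }q>0. \tag{1}$$

We ask when these limits actually hold, and what replaces them when they fail.

### 1.1 Econometric Implications

The confidence intervals of Phillips (2023) use no volatility parameter. SW justify them under (1), and Sarkar and Wells (2026) apply the theory to bubble analysis. Our results extend their validity to polynomially growing $r_n$, up to an explicit boundary. Past that boundary a few bursts of volatility can dominate the sample, and the coverage of the nearly stationary interval can tend to zero.

### 1.2 Our Contributions

The model is that of SW:

$$y_t=\rho_ny_{t-1}+u_t,\qquad u_t=\sigma_t\varepsilon_t,\qquad z_t:=\log\sigma_t^2=\phi_nz_{t-1}+\eta_t, \tag{2}$$

with $\eta_t$ i.i.d. $\mathcal N(0,\alpha^2)$ and $\alpha>0$. Put $v_n=\alpha^2/(1-\phi_n^2)$. In their parameterization $v_n=\alpha^2\log r_n/(2d)+O(1)$, so (1) says that $v_n=o(\log\min\{k_n,n/k_n\})$.

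Theorems 3.3 and 4.3 replace (1) by necessary and sufficient conditions and remove the fourth moments. They also identify all subsequential limits when $v_n=O(\log n)$ and $v_n=O(\log k_n)$, respectively, including the critical cases.

Several ideas are borrowed. The transition for sums of independent lognormal variables is that of the random energy model (Bovier, Kurkova and Löwe, 2002; Ben Arous, Bogachev and Molchanov, 2005). Clustering of extremes in Gaussian arrays is due to Hsing, Hüsler and Reiss (1996). The blocking approach to stable limits follows Davis and Hsing (1995), and division by the mass of a cluster appears in Dieker and Yakir (2014). Integration by parts against Gibbs weights is standard for spin glasses (Talagrand, 2011). To our knowledge, the thresholds and the limit theory beyond them are new for (2).

Section 2 sets out the assumptions, Sections 3 and 4 treat the two regimes, and Section 5 concludes. The main proofs are in the Appendix.

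### 1.3 Notations

We write $\Rightarrow$ for weak convergence and $a\wedge b=\min(a,b)$. The variable $Z$ is standard normal with distribution function $\Phi$, and $\mathcal C$ is standard Cauchy. Positive constants $C,c_0$ may change between lines and do not depend on $n$. Inequalities are asserted for large $n$, and all results apply along subsequences.

## 2 Deviations from unity and key assumptions

Let $c>0$, $k_n\to\infty$ and $k_n=o(n)$.

**Assumptions.**

- **A1.** Nearly stationary mean: $\rho_n=1-c/k_n$.
- **A2.** Mildly explosive mean: $\rho_n=1+c/k_n$.
- **A3.** The $\varepsilon_t$ are i.i.d. from a fixed law with mean zero and variance one. The objects $y_0$, $(\varepsilon_t)$, $(\eta_t)$ are independent, $y_0=o_p(\sqrt{k_n})$, $z_0=0$, $\phi_n<1$, and $\inf_n\phi_n>-1$.

The least-squares error is $\widehat\rho_n-\rho_n=U_n/D_n$, where $U_n=\sum_{t=1}^ny_{t-1}u_t$ and $D_n=\sum_{t=1}^ny_{t-1}^2$. The classical statistics are

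$$T_n=\sqrt{nk_n}\,(\widehat\rho_n-\rho_n),\qquad S_n=\frac{k_n\rho_n^n}{2c}(\widehat\rho_n-\rho_n).$$

Set $N=n$ under A1 and $N=k_n$ under A2. Define

$$b_n=e^{\sqrt{v_n}\,\Phi^{-1}(1-1/N)},\qquad \beta_n=\frac{\log b_n}{v_n}\sim\sqrt{\frac{2\log N}{v_n}},\qquad m_q(x)=\mathbb E\big[(e^{\sqrt{v_n}Z}\wedge x)^q\big],$$

and abbreviate $m_q=m_q(b_n)$. Stationary squared volatility exceeds $b_n$ once in $N$ periods on average. Under A1, the **winsorized kurtosis** is

$$\kappa_n=\frac{m_2}{m_1^2},\qquad\text{where}\quad m_q=e^{q^2v_n/2}\,\Phi\big((\beta_n-q)\sqrt{v_n}\big)+\frac{b_n^q}{n}. \tag{3}$$

We next define the non-Gaussian limits. For $0<\beta<2$ and a two-sided standard Brownian motion $\mathcal B$, the shape of a volatility burst is

$$\Theta_h=\exp(\alpha\mathcal B_h-\alpha^2\beta|h|/2),\qquad h\in\mathbb Z.$$

Extend $(\varepsilon_t)$ to $\mathbb Z$. For a nonnegative sequence $x$ with $|x|:=\sum_hx_h<\infty$, let

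$$L(x)=\sum_h\sqrt{x_h}\,\varepsilon_h,\qquad R(x)=\sum_hx_h\varepsilon_h^2,\qquad Q(x)=\tfrac12\{L(x)^2-R(x)\}.$$

For a linear combination $F$ of $L,Q,R$, put $\psi_F(x)=1-\mathbb Ee^{iF(x)}$ and

$$\Psi_\beta(F)=\int_0^\infty\mathbb E\left[\frac{\psi_F(x\Theta)}{|\Theta|}\right]\beta x^{-\beta-1}\,dx. \tag{4}$$

For $\beta<2$, define $\mathcal Y_\beta$ by $\mathbb Ee^{is\mathcal Y_\beta}=e^{-\Psi_\beta(sQ)}$. For $\beta<1$, define $\mathcal D_\beta$ and $\mathcal W_\beta$ by

$$\mathbb Ee^{i(s\mathcal Y_\beta+s'\mathcal D_\beta)}=e^{-\Psi_\beta(sQ+s'L^2)},\qquad \mathbb Ee^{is\mathcal W_\beta}=e^{-\Psi_\beta(sL)}.$$

Lemma A.5 shows that these laws exist and that $\mathcal D_\beta\ge0$. Rescaling $x$ in (4) shows that $\mathcal Y_\beta,\mathcal D_\beta$ are strictly $\beta$-stable and $\mathcal W_\beta$ is strictly $2\beta$-stable. Their exponents have positive real part for $s\ne0$, because $Q(\Theta)$ and $L(\Theta)$ are not almost surely zero. Hence all three have densities.

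The proofs condition on the volatility path. The score is then a quadratic form in the $\varepsilon_t$ with no diagonal, so two moments suffice. Under A1, ordinary dates contribute a Gaussian term of order $m_1\sqrt{nk_n}$, and pairs of dates within one burst contribute a term of order $\sqrt{nm_2}$. The squared ratio of these orders is $\kappa_n/k_n$. Under A2, only windows of length $O(k_n)$ at the two ends of the sample matter.

## 3 Double local-to-unity in nearly stationary regime

Assume A1 and A3, and let $\tau_n^2=n(k_nm_1^2+m_2)$. Every subsequence has a further subsequence along which

$$\beta_n\to\beta\in[0,\infty],\qquad \frac{\kappa_n}{k_n+\kappa_n}\to\omega\in[0,1]. \tag{5}$$

Let $\mathcal Y_\beta^\circ$ be independent of $Z$, with

$$\mathcal Y_\beta^\circ=\sqrt{1-\beta/2}\;\mathcal Y_\beta\quad(\beta<2),\qquad \mathcal Y_\beta^\circ\sim\mathcal N\big(0,(e^{\alpha^2/2}-1)^{-1}\big)\quad(\beta\ge2).$$

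**Lemma 3.1.** *Under (5) with $\beta>0$,*
$$U_n/\tau_n\Rightarrow\sqrt{(1-\omega)/(2c)}\,Z+\sqrt\omega\,\mathcal Y_\beta^\circ.$$

Thus $\omega$ is the share of the score due to bursts. The denominator is affected by them only when $\beta<1$.

**Lemma 3.2.** *Assume (5). If $\beta\ge1$, then $\kappa_n=o(n)$ and $D_n/(nk_nm_1)\xrightarrow{p}1/(2c)$. If $0<\beta<1$, then $b_n^{-1}\big(U_n,(1-\rho_n^2)D_n\big)\Rightarrow(\mathcal Y_\beta,\mathcal D_\beta)$.*

**Theorem 3.3.** *Assume A1 and A3.*

*(a) $T_n\Rightarrow\mathcal N(0,2c)$ if and only if $\kappa_n=o(k_n)$.*

*Suppose in addition that (5) holds.*

*(b) If $\beta\ge1$, then*
$$\frac{k_n\sqrt n}{\sqrt{k_n+\kappa_n}}(\widehat\rho_n-\rho_n)\Rightarrow\sqrt{2c(1-\omega)}\,Z+2c\sqrt\omega\,\mathcal Y_\beta^\circ.$$

*(c) If $0<\beta<1$, then $k_n(\widehat\rho_n-\rho_n)\Rightarrow2c\,\mathcal Y_\beta/\mathcal D_\beta$.*

*(d) If $\beta=0$, then $T_n$ is not tight.*

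Since $\kappa_n\le4e^{2v_n}=O(r_n^{\alpha^2/d})$, part (a) contains the Gaussian limit of SW and shows that the second half of (1) is unnecessary. In case (c), even the ratio $(1-\widehat\rho_n)/(1-\rho_n)$ fails to converge to one.

For an explicit boundary, take $k_n=n^\gamma$ with $0<\gamma<1$, and $v_n\sim\theta\log n$. The choice $r_n=n$ gives $\theta=\alpha^2/(2d)$. By (3) and Mills' ratio, $\log\kappa_n/\log n$ tends to $\theta$ for $\theta\le1/2$, to $1-(\sqrt2-\sqrt\theta)^2$ for $1/2\le\theta\le2$, and to $1$ for $\theta\ge2$. The threshold is therefore

$$\theta^*(\gamma)=\begin{cases}\gamma,&\gamma\le1/2,\\ \big(\sqrt2-\sqrt{1-\gamma}\big)^2,&\gamma\ge1/2.\end{cases}$$

| Range | Order of $\widehat\rho_n-\rho_n$ | Limit |
|---|---|---|
| $\theta<\theta^*$ | $n^{-(1+\gamma)/2}$ | $\mathcal N(0,2c)$ |
| $\theta^*<\theta\le1/2$ | $n^{-\gamma-(1-\theta)/2+o(1)}$ | normal, depending on $\alpha$ |
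| $\max(\theta^*,1/2)<\theta\le2$ | $n^{-\gamma-(\sqrt2-\sqrt\theta)^2/2+o(1)}$ | stable of index $\sqrt{2/\theta}$ |
| $\theta>2$ | $n^{-\gamma}$ | ratio of stable variables |

Condition (1) corresponds to the single point $\theta=0$.

The feasible interval of Phillips (2023) and SW is $\widehat\rho_n\pm\Phi^{-1}(\frac{1+\lambda}2)\sqrt{2|1-\widehat\rho_n|/n}$.

**Corollary 3.4.** *Its coverage tends to $\lambda$ if $\kappa_n/k_n\to0$. It tends to zero if $\kappa_n/k_n\to\infty$ and $v_n=O(\log n)$.*

Indeed, it covers exactly when $|T_n|\le\Phi^{-1}(\frac{1+\lambda}2)\sqrt{2k_n|1-\widehat\rho_n|}$. In the first case $k_n(1-\widehat\rho_n)\xrightarrow{p}c$. In the second, parts (b) and (c) show that this quantity is tight while $|T_n|\xrightarrow{p}\infty$.

## 4 Double local-to-unity in mildly explosive regime

Assume A2 and A3, so that $N=k_n$. Put

$$\Lambda_n=k_nm_1,\qquad W_n=y_0+\sum_{t=1}^n\rho_n^{-t}u_t,\qquad V_n=\sum_{t=1}^n\rho_n^{-(n+1-t)}u_t.$$

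**Lemma 4.1.** *If $\beta_n\to\beta>0$, then $\Lambda_n^{-1/2}(W_n,V_n)$ converges weakly to an i.i.d. pair. The common law is $\mathcal N(0,1/(2c))$ if $\beta\ge1$, and that of a positive multiple of $\mathcal W_\beta$ if $\beta<1$.*

The usual factorization survives however slowly $n/k_n$ diverges.

**Lemma 4.2.** *If $\beta_n\to\beta>0$, then*
$$\rho_n^{-n}U_n=W_nV_n+o_p(\Lambda_n),\qquad \rho_n^{-2n}(\rho_n^2-1)D_n=W_n^2+o_p(\Lambda_n).$$

**Theorem 4.3.** *Assume A2 and A3.*

*(a) $S_n\Rightarrow\mathcal C$ if and only if $\limsup_n v_n/\log k_n\le2$.*

*(b) If $v_n/\log k_n\to\theta\in(2,\infty)$, then $S_n\Rightarrow\mathcal W_\beta'/\mathcal W_\beta$, where $\beta=\sqrt{2/\theta}$ and $\mathcal W'_\beta$ is an independent copy of $\mathcal W_\beta$.*

*(c) If $v_n/\log k_n\to\infty$, then $S_n$ is not tight.*

In the parameterization of SW, the condition in (a) reads $r_n\le k_n^{4d/\alpha^2+o(1)}$.

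Whenever $S_n$ is tight, $n(\widehat\rho_n-\rho_n)\xrightarrow{p}0$. Thus $\widehat\rho_n^{\,n}/\rho_n^n\xrightarrow{p}1$ and $k_n(\widehat\rho_n-1)\xrightarrow{p}c$. The feasible interval $\widehat\rho_n\pm2\tan(\pi\lambda/2)|\widehat\rho_n-1|\widehat\rho_n^{\,-n}$ therefore has limiting coverage $\lambda$ under (a). Under (b), its limiting coverage is $\mathbb P(|\mathcal W_\beta'/\mathcal W_\beta|\le\tan(\pi\lambda/2))$.

## 5 Conclusion

The classical Gaussian limit holds exactly when $\kappa_n=o(k_n)$, and the Cauchy limit exactly when $v_n\le(2+o(1))\log k_n$. Beyond these thresholds the limits are governed by volatility bursts. When $v_n/\log N\to\infty$, we prove that the classical normalizations fail but do not identify a replacement limit. That case, leverage, and non-Gaussian volatility shocks remain to be studied.

## A Appendix

We drop the subscript on $\rho,\phi,k,v,b,\kappa,\tau,\Lambda$ and assume $\beta_n\to\beta$. Take $z_0^*\sim\mathcal N(0,v)$ independent of everything else, and set

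$$z_t^*=z_t+\phi^tz_0^*,\qquad X_t=e^{z_t^*},\qquad \bar X_t=X_t\wedge b.$$

The chain $(z_t^*)$ is stationary and reversible. Let $\mathcal G=\sigma(y_0,z_0^*,\eta_1,\eta_2,\dots)$, and write $\mathbb E_{\mathcal G}$ for conditional expectation. By Markov's inequality, a nonnegative variable is $O_p$ of its conditional mean. We also use $m_1\ge1/2$, $Nm_q\ge b^q$ and, for $\phi\ge0$,

$$v(1-\phi)=\frac{\alpha^2}{1+\phi},\qquad v(1-\phi^h)\ge c_0(h\wedge v). \tag{A.1}$$

### A.1 Auxiliary lemmas

**Lemma A.1.** *Let $q\in\{1,2\}$.*

*(a) If $\beta\ge q$, then $Nm_q/b^q\to\infty$. If $\beta<q$, then $Nm_q/b^q\to q/(q-\beta)$, and $Nm_q(\epsilon b)\le C\epsilon^{q-\beta_n}b^q$ for $0<\epsilon\le1$.*

*(b) Let $\beta>0$ and let $I$ be a set of $O(N)$ dates. Then $\max_IX_t=O_p(b)$, $\max_IX_t/\bar X_t=O_p(1)$, and $\sum_I(X_t^q-\bar X_t^q)=O_p(b^q)$.*

*(c) Let $\beta>0$, $p=(\beta\wedge1)/2$ and $a_t\in[0,1]$. Then $\mathbb E\big[1\wedge\sum_ta_tX_t/(Nm_1)\big]\le CN^{-1}\sum_ta_t^p$.*

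*Proof.* By Mills' ratio, $N$ times the density of $X_0/b$ is

$$\nu_n(x)=(1+o(1))\,\beta_nx^{-\beta_n-1}e^{-(\log x)^2/(2v)}, \tag{A.2}$$

where the $o(1)$ does not depend on $x$. Also $v\to\infty$ if $\beta<\infty$.

For (a), write $Nm_q/b^q=1+\int_0^1x^q\nu_n(x)\,dx$. Use dominated convergence if $\beta<q$ and Fatou's lemma if $q\le\beta<\infty$. If $\beta=\infty$, the integral over $[1/e,1]$ is at least $c_0\beta_n$, since $v\ge\alpha^2$. The last bound follows by integrating $(x\wedge\epsilon)^q$ against (A.2).

For (b), (A.2) gives $N\mathbb P(X_0>Kb)\le CK^{-\beta_n}$, and the expected number of exceedances of $b$ in $I$ is bounded.

For (c), splitting at $X_0=b$ and using $Nm_1\ge b$ gives
$$\mathbb E[1\wedge aX_0/(Nm_1)]\le a/N+a^p\,\mathbb E[(X_0/b)^p;X_0>b]\le Ca^p/N.$$
Sum over $t$. ∎

**Lemma A.2.** *Fix $\delta\in(0,1]$ and $q\in\{1,2\}$. Let $\log a\ge\delta v$ and $\xi_t=f(X_t)$, where $0\le f(x)\le(x\wedge a)^q$. Then, for $h,H\ge0$,*

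$$\mathbb E\xi_0\xi_h\le Ce^{-c_0(h\wedge v)}m_{2q}(a),\qquad \sum_{h>H}|\operatorname{Cov}(\xi_0,\xi_h)|\le Ce^{-c_0(H\wedge v)}m_{2q}(a).$$

*Proof.* The Hermite expansion gives $\operatorname{Cov}(\xi_0,\xi_h)=\Gamma(\phi^h)$, where $\Gamma(r)=\sum_{j\ge1}f_j^2r^j$ and $\Gamma(1)\le m_{2q}(a)$. This and Cauchy–Schwarz settle $\phi\le0$, where $v$ is bounded and $|\phi|$ stays away from one.

Let $\phi>0$. Consider $\mathcal N(0,v)$ variables $\zeta,\zeta'$ that are jointly normal with correlation $r\in[0,1]$, and let $\bar\zeta$ be their average. Concavity gives $f(e^\zeta)f(e^{\zeta'})\le e^{2q(\bar\zeta\wedge\log a)}$. The density of $\bar\zeta$ relative to $\mathcal N(0,v)$ is at most $\sqrt2e^{-s^2(1-r)/(4v)}$.

Let $\pi$ be the probability density proportional to $\exp\{2q(s\wedge\log a)-s^2/(2v)\}$. Its logarithmic derivative is at least one on $s<\delta v$. Shifting by $\delta v/2$ shows that it gives mass at most $e^{-\delta v/2}$ to $\{s\le\delta v/2\}$. With $\delta'=\delta^2/32$, it follows that

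$$\mathbb Ef(e^\zeta)f(e^{\zeta'})\le\sqrt2\,m_{2q}(a)\int e^{-s^2(1-r)/(4v)}\pi(s)\,ds\le3e^{-2\delta'v(1-r)}m_{2q}(a).$$

By (A.1), this proves the first claim.

Since $\Gamma(r)/r$ is nondecreasing, comparison with $(1+r)/2$ gives $\Gamma(r)\le6re^{-\delta'v(1-r)}m_{2q}(a)$. Finally,
$$\sum_{h>H}\phi^he^{-\delta'v(1-\phi^h)}\le\frac1{1-\phi}\int_{1-\phi^H}^1e^{-\delta'vs}\,ds\le Ce^{-c_0(H\wedge v)}.\qquad∎$$

Suppose $\beta\ge q$ and $I$ is an interval with $|I|/N\to\lambda<\infty$. Then $\operatorname{Var}(\sum_I\bar X_t^q)\le CNb^qm_q=o(N^2m_q^2)$. With Lemma A.1(b), this yields

$$\frac1{Nm_q}\sum_{t\in I}X_t^q\xrightarrow{p}\lambda,\qquad \max_{t\in I}X_t^q=o_p(Nm_q). \tag{A.3}$$

**Lemma A.3.** *If $\beta>0$, then $\mathcal E:=y_0^2+\sum_{t\ge1}(\sigma_t-\sqrt{X_t})^2=o_p(k)+O_p(N^{1/4})$.*

*Proof.* We have $(\sigma_t-\sqrt{X_t})^2\le e^{2|z_0^*|}\phi^{2t}X_t$. For $0<p<1$,
$$\mathbb E\Big(\sum_t\phi^{2t}X_t\Big)^p\le\frac{e^{p^2v/2}}{1-|\phi|^{2p}}\le\frac{v\,e^{p^2v/2}}{p\alpha^2}.$$
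The sum in $\mathcal E$ is thus $O_p(v^{1/p}e^{pv/2})e^{O_p(\sqrt v)}$. Since $v=O(\log N)$, it suffices to take $p$ small. ∎

**Lemma A.4.** *(a) If symmetric matrices $(a_{jt})$ with zero diagonal satisfy $\sum_{j<t}a_{jt}^2\to s^2$ and have operator norm tending to zero, then $\sum_{j<t}a_{jt}\varepsilon_j\varepsilon_t\Rightarrow\mathcal N(0,s^2)$.*

*(b) If $U_n=O_p(K_n)$ with $K_n>0$ and $\mathcal G$-measurable, then $\mathbb E_{\mathcal G}U_n^2=O_p(K_n^2)$.*

*Proof.* Part (a) is the i.i.d. case of de Jong (1987, Theorem 5.2). For $s=0$ it is Chebyshev's inequality.

For (b), let $p=3/2$. Burkholder's inequality and the reverse Minkowski inequality give $\|\sum d_t\|_p^2\ge c_0\sum\|d_t\|_p^2$ for martingale differences. Given $\mathcal G$, the score has the form $F=\sum_t\varepsilon_t(a_t+\sum_{j<t}a_{jt}\varepsilon_j)$. Applying the inequality to the outer and inner sums gives $\|F\|_p\ge c_0\|F\|_2$. By Hölder's inequality,
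$$\|F\|_p^p\le\|F\|_2^p\big\{\epsilon^p+\mathbb P(|F|>\epsilon\|F\|_2)^{1/4}\big\}.$$
Taking $\epsilon$ small gives $\mathbb P(U_n^2\ge c_0\mathbb E_{\mathcal G}U_n^2\mid\mathcal G)\ge c_0$, which implies (b). ∎

For the next lemma, fill each interval of dates with as many *blocks* $B$ of length $\ell=\lfloor\log^4N\rfloor$ as possible, each preceded by a gap of length $g=\lfloor\log^3N\rfloor$. In an interval of length $O(N)$, only $o(N)$ dates are left uncovered.

**Lemma A.5.** *Let $0<\beta<2$, $0\le a=o(b)$ and $\mathbf x_t=X_t\mathbf 1\{X_t>a\}/b$. Let $I_1,\dots,I_J$ be disjoint intervals with $|I_j|/N\to\lambda_j\in(0,\infty)$. Let each $F_j$ be a multiple of $Q$ or, if $\beta<1$, any linear combination of $L,Q,R$. Then (4) converges absolutely, and*

$$\mathbb E\exp\Big\{i\sum_j\sum_{B\subset I_j}F_j(\mathbf x\mathbf 1_B)\Big\}\to\exp\Big\{-\sum_j\lambda_j\Psi_\beta(F_j)\Big\}.$$

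*Proof.* By Pinsker's inequality, for $h\ge g$ the law of $(z_0^*,z_h^*)$ is within $C\phi^g$ of the product of its marginals in total variation. By the Markov property, making the blocks independent costs at most $CN\phi^g$. This tends to zero because $v\asymp\log N$. It therefore suffices to prove $(N/\ell)\mathbb E\psi_F(\mathbf x\mathbf 1_B)\to\Psi_\beta(F)$ for one block.

With $\Sigma=\sum_BX_t/b$, we have the identity

$$\frac N\ell\mathbb E\psi_F(\mathbf x\mathbf 1_B)=\frac1\ell\sum_{t\in B}\int_0^\infty\mathbb E\Big[\frac x\Sigma\psi_F(\mathbf x\mathbf 1_B)\,\Big|\,X_t=bx\Big]\nu_n(x)\,dx. \tag{A.4}$$

Fix $x$. Given $X_t=bx$,
$$X_{t+h}/b=x\exp\{\zeta_h-(1-\phi^{|h|})\log(bx)\},$$
where $(\zeta_h)_{h\ge0}$ and $(\zeta_{-h})_{h\ge0}$ are independent copies of $(z_h)$. By (A.1), the finite-dimensional distributions converge to those of $x\Theta$. For $p=\beta/2<1$,

$$\mathbb E\big[(X_{t+h}/bx)^p\mid X_t=bx\big]\le e^{-(1-\phi^{|h|})(p\log(bx)-p^2v)}\le e^{-c_0(|h|\wedge v)}.$$

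The sum of these bounds over $H<|h|<\ell$ is at most $Ce^{-c_0H}+o(1)$. Hence the block, recentered at $t$, converges weakly to $x\Theta$ in the space of summable sequences, provided the distance from $t$ to its ends diverges. Deleting entries below $a/b\to0$ does not change this limit.

The function $\psi_F$ is shift invariant. It is continuous on that space, because $\mathbb E|L(x)-L(x')|^2$ and $\mathbb E|R(x)-R(x')|$ are at most $\sum|x_h-x_h'|$. The conditional expectation in (A.4) is bounded by two. So (A.2) and dominated convergence give the required limit on $x>\epsilon$, for each $\epsilon>0$.

It remains to bound the contribution of $x\le\epsilon$. If $\beta<1$, then $|\psi_F|\le C\Sigma$, since $L$ is centered. The contribution is then at most $C\epsilon^{1-\beta_n}$. If $F=sQ$, then $|\psi_F|\le C(1\wedge\Sigma^2)$, so $|\psi_F|/\Sigma\le C\sum_B\bar X_j/b$. The contribution is then at most

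$$\frac{CN}{b^2}\max_{t\in B}\sum_{j\in B}\mathbb E[(X_t\wedge\epsilon b)\bar X_j]\le C\big(H\epsilon^{1-\beta_n/2}+e^{-c_0H}+\ell e^{-c_0v}\big).$$

Here we used Cauchy–Schwarz and Lemma A.1(a) for $|j-t|\le H$, and Lemma A.2 otherwise. Let $n\to\infty$, then $\epsilon\to0$, then $H\to\infty$.

The same bounds and Fatou's lemma give absolute convergence of (4). The exponents in Section 2 are continuous at the origin, by scaling for $sQ$ and by dominated convergence when $\beta<1$. Lévy's continuity theorem shows that they define probability laws. ∎

The last lemma serves the case $\beta=0$.

**Lemma A.6.** *(a) Let $(\zeta_t)$ be a finite centered Gaussian vector with covariance $(C_{st})$. For $w_t>0$, put $G=\log\sum w_te^{\zeta_t}$ and $p_t=w_te^{\zeta_t-G}$. If $f$ and $f'$ are bounded and continuous, then*

$$\mathbb E\Big[f(G)\sum_tp_t\zeta_t\Big]=\mathbb E[f(G)\mathcal H]+\mathbb E\Big[f'(G)\sum_{s,t}p_sp_tC_{st}\Big],$$

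*where $\mathcal H=\sum_tp_tC_{tt}-\sum_{s,t}p_sp_tC_{st}=\frac12\sum_{s,t}p_sp_t\operatorname{Var}(\zeta_s-\zeta_t)\ge0$.*

*(b) If $\phi\ge0$, then $\sum_{t=1}^n\sigma_t^4=O_p\big(\sum_{t=2}^n\sigma_{t-1}^2\sigma_t^2\big)$.*

*Proof.* Part (a) is Gaussian integration by parts, with $\partial_sG=p_s$ and $\partial_sp_t=p_t(\mathbf 1\{s=t\}-p_s)$.

For (b), put $t'=t-1$ for $t\ge2$ and $1'=2$. Let $\Delta_t=z_t-z_{t'}$ and $p_t=\sigma_t^4/\sum_s\sigma_s^4$. Since $z_t-z_{t-1}=\eta_t-(1-\phi)z_{t-1}$, we have $|\operatorname{Cov}(\Delta_t,z_s)|\le2\alpha^2$. Integration by parts then gives $\mathbb E\sum p_t\Delta_t\le8\alpha^2$. By the Jensen and Cauchy–Schwarz inequalities,
$$e^{-\sum p_t\Delta_t}\le\mathcal R:=\frac{\sum\sigma_t^2\sigma_{t'}^2}{\sum\sigma_t^4}\le2.$$
So $\log(2/\mathcal R)$ is nonnegative with bounded mean, and $1/\mathcal R$ is tight. ∎

### A.2 Proof of Theorem 3.3

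On $\mathbb R^n$ use the inner product $\langle x,x'\rangle=\sum_{j,t}\rho^{2|t-j|}x_jx_t'$, whose kernel is an AR(1) correlation matrix. Then $\|\mathbf 1\|^2\sim nk/c$, $\|x\|\le\sum|x_t|$, and Cauchy–Schwarz gives
$$M(x):=\max_t\sum_j\rho^{2|t-j|}x_j\le\|x\|.$$

For $x\ge0$, define
$$U(x)=\sum_{1\le j<t\le n}\rho^{t-1-j}\sqrt{x_jx_t}\,\varepsilon_j\varepsilon_t.$$
Both $M(x)$ and $\max_t\sum_j\rho^{|t-j|}x_j$ are comparable to the largest sum of $x$ over $\lceil k\rceil$ consecutive dates. The symmetric coefficient matrix of $U(x)$ has the same eigenvalues as $(\rho^{|t-j|-1}x_j\mathbf 1\{j\ne t\})$, so its operator norm is at most $CM(x)$. For $\mathcal G$-measurable $x$, Lemma A.4(a) therefore gives

$$\frac{\mathbb E_{\mathcal G}U(x)^2}{\tau^2}\xrightarrow{p}s^2\ \text{ and }\ M(x)=o_p(\tau)\quad\Longrightarrow\quad\mathbb E_{\mathcal G}e^{i\lambda U(x)/\tau}\xrightarrow{p}e^{-\lambda^2s^2/2}. \tag{A.5}$$

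**Proof of Lemma 3.1.** Write $\mathbf X=(X_1,\dots,X_n)$, and note that $nm_2/\tau^2\to\omega$.

*Step 1: initial conditions.* Lemmas A.1(b) and A.2, with $b^2\le nm_2$, give

$$\|\mathbf X-m_1\mathbf 1\|=O_p(\sqrt{nm_2}),\qquad\sum X_t^2=O_p(nm_2),\qquad\|\mathbf X\|=O_p(\tau). \tag{A.6}$$

Lemma A.3 gives $\mathcal E=o_p(\tau)$, since $\tau\ge\sqrt{nk}/2$. Expanding $\sigma_j\sigma_t-\sqrt{X_jX_t}$ yields
$$\mathbb E_{\mathcal G}(U_n-U(\mathbf X))^2\le C\mathcal E\{M(\mathbf X)+\mathcal E\}=o_p(\tau^2).$$
We may thus replace $U_n$ by $U(\mathbf X)$.

*Step 2: separating the bursts.* If $\omega=0$, set $x'=\mathbf X$ and $x''=0$. If $\omega>0$, then $v\to\infty$ because $\kappa\le4e^{2v}$. In that case set
$$x_t'=X_t\mathbf 1\{X_t\le a\},\qquad x''=\mathbf X-x',\qquad\bar m=\mathbb E[\bar X_0;X_0>a].$$
We choose $a\le b$ with $\log a\ge c_0v$ so that

$$m_2(a)=o(m_2),\qquad n(k+\ell)\bar m^2=o(\tau^2), \tag{A.7}$$

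where $\ell$ is read as zero if $\beta\ge2$.

For $\beta<2$, take $a=\epsilon_nb$ with $\epsilon_n\to0$ slowly enough. Then (A.7) follows from Lemma A.1(a), from $b\le\tau$, and from the bound $\bar m\le C\epsilon_n^{-2}b/n$ given by (A.2).

For $\beta\ge2$, take $a=e^{5v/4}$. By (3), $m_2=e^{2v-o(v)}$ and $m_1\sim e^{v/2}$. On the other hand, $m_2(a)\le e^{7v/4}$ and $\bar m\le e^{v/2}\Phi(-\sqrt v/4)$. So (A.7) holds again.

In all cases,

$$\|x'-m_1\mathbf 1\|=o_p(\tau),\qquad\sum x_t'^2=o_p(\tau^2). \tag{A.8}$$

For $\omega=0$ this is (A.6). For $\omega>0$ it follows from Lemma A.2, (A.7) and $\mathbb Ex_t'=m_1-\bar m$.

*Step 3: the ordinary dates.* By (A.8),
$$\frac{\mathbb E_{\mathcal G}U(x')^2}{\tau^2}=\frac{\|x'\|^2-\sum x_t'^2}{2\rho^2\tau^2}\xrightarrow{p}\frac{1-\omega}{2c},\qquad M(x')\le Ckm_1+o_p(\tau)=o_p(\tau).$$
So (A.5) applies to $x'$, which finishes the case $\omega=0$.

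Let $\omega>0$. Lemma A.1(b) gives $\sum x_t''=O_p(n\bar m)$. The conditional variance of $U(\mathbf X)-U(x')-U(x'')$ is
$$\rho^{-2}\langle x',x''\rangle\le C\|x'-m_1\mathbf 1\|\,\|\mathbf X\|+Ckm_1\sum x_t''=o_p(\tau^2).$$
Given $\mathcal G$, the forms $U(x')$ and $U(x'')$ use disjoint innovations and are independent. The conditional characteristic function of the first has a deterministic limit. It therefore remains to prove $U(x'')/\sqrt{nm_2}\Rightarrow\mathcal Y_\beta^\circ$.

Suppose deterministic $e_{jt}\in[0,1]$ satisfy $\sum_{j<t}e_{jt}=O(n(k+\ell))$, and $\sum_te_{t-h,t}=o(n)$ for each fixed $h$. Then

$$\sum_{j<t}e_{jt}x_j''x_t''=o_p(\tau^2). \tag{A.9}$$

To see this, use Lemma A.1(b) to replace $x_t''$ by $\bar X_t\mathbf 1\{X_t>a\}$. By Lemma A.2, the mean is then at most $\bar m^2\sum e_{jt}+o(n)Hm_2+Cnm_2e^{-c_0H}$ for each fixed $H$. Apply (A.7) and let $H\to\infty$.

*Step 4: bursts when $\beta<2$.* Apply (A.9) with $e_{jt}=(\rho^{t-1-j}-\mathbf 1\{j,t\text{ lie in the same block}\})^2$. This gives

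$$U(x'')=\sum_BQ(x''\mathbf 1_B)+o_p(\tau). \tag{A.10}$$

Lemma A.5 and $b^2/(nm_2)\to1-\beta/2$ finish this case.

*Step 5: bursts when $\beta\ge2$.* We claim that, for each fixed $h\ge1$,

$$\frac1{nm_2}\sum_{t\le n-h}x_t''x_{t+h}''\xrightarrow{p}e^{-h\alpha^2/2}. \tag{A.11}$$

Under the law tilted by $X_0^2$, the variable $z_0^*$ is $\mathcal N(2v,v)$. The event $\{z_0^*\le\log b\}$ then has probability $e^{-o(v)}$, while $\{|z_0^*/v-2|>\epsilon\}$ has probability at most $2e^{-\epsilon^2v/2}$. Also $b^2/n=o(m_2)$. Hence, for some $\epsilon_n\to0$, the indicators
$$\chi_t=\mathbf 1\{X_t\le b,\ |z_t^*/v-2|\le\epsilon_n\}$$
satisfy $\mathbb E\chi_0X_0^2\sim m_2$. It follows that $\sum(1-\chi_t)X_t^2=o_p(nm_2)$.

By this, (A.8) and Cauchy–Schwarz, we may replace the sum in (A.11) by $\sum\chi_tX_tX_{t+h}$. By (A.1), the latter equals
$$(e^{-h\alpha^2}+o(1))\sum\chi_tX_t^2e^{\zeta_t},\qquad\zeta_t=z_{t+h}^*-\phi^hz_t^*,$$
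and $\mathbb Ee^{\zeta_t}\to e^{h\alpha^2/2}$. Within each residue class modulo $h$, the variables $\chi_tX_t^2(e^{\zeta_t}-\mathbb Ee^{\zeta_t})$ are martingale differences. Their total sum has variance $O(nb^2m_2)=o(n^2m_2^2)$. Now (A.3) proves (A.11).

Let $H_n\to\infty$ slowly. By (A.9), $\sum_{t-j>H_n}\rho^{2(t-1-j)}x_j''x_t''=o_p(\tau^2)$. Together with (A.11), this gives
$$\frac{\mathbb E_{\mathcal G}U(x'')^2}{nm_2}\xrightarrow{p}\sum_{h\ge1}e^{-h\alpha^2/2}=\frac1{e^{\alpha^2/2}-1}.$$
It also gives $M(x'')^2\le CH_n\max_I\sum_IX_t^2+o_p(\tau^2)$, where $I$ ranges over windows of $\lceil k\rceil$ dates. For any fixed $J$, each window lies in two adjacent cells of a partition of the sample into $J$ nearly equal intervals. So (A.3) shows that the maximum is $o_p(nm_2)$. Thus $M(x'')=o_p(\tau)$ if $H_n$ grows slowly enough, and (A.5) applies. ∎

**Proof of Lemma 3.2.** Squaring (2) and summing gives

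$$(1-\rho^2)D_n=y_0^2-y_n^2+\sum u_t^2+2\rho U_n. \tag{A.12}$$

We have $\tau^2/(nm_1)^2=(k+\kappa)/n$ and $\kappa\le b/m_1\le n$. By Lemma A.1(b), $\mathbb E_{\mathcal G}y_n^2\le2\mathcal E+O_p(km_1)$ and $\sum X_t\varepsilon_t^2=O_p(nm_1)$. Lemma A.3 and Cauchy–Schwarz now yield
$$(1-\rho^2)D_n=\sum X_t\varepsilon_t^2+2U_n+o_p(nm_1).$$

If $\beta\ge1$, Lemma A.1(a) gives $\kappa=o(n)$, so $U_n=o_p(nm_1)$. By (A.3), the weights $X_t/(nm_1)$ have sum tending to one and maximum tending to zero. The weak law for weighted i.i.d. integrable variables, applied given $\mathcal G$, proves the first claim.

If $\beta<1$, then $nm_1\asymp b\asymp\tau$ and $\omega=1$. Steps 1 and 3 and (A.10) give $U_n=\sum_BQ(x''\mathbf 1_B)+o_p(b)$. Moreover $nm_1(a)=o(b)$, and the uncovered dates contribute $o_p(nm_1)$. Therefore $\sum X_t\varepsilon_t^2=\sum_BR(x''\mathbf 1_B)+o_p(b)$. Since $R+2Q=L^2$, Lemma A.5 gives the joint limit. ∎

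**Parts (b) and (c)** follow from the two lemmas by taking ratios.

**Part (d).** Here $v/\log n\to\infty$. Suppose $T_n$ is tight. By (A.12),
$$|U_n|\le O_p(\sqrt{k/n})\Big(y_0^2+\sum u_t^2+2|U_n|\Big),$$
so $U_n=O_p(\sqrt{k/n})(y_0^2+\sum\sigma_t^2)$. Lemmas A.6(b) and A.4(b) imply
$$\|(\sigma_t^2)\|^2=O_p(\mathbb E_{\mathcal G}U_n^2)=O_p(k/n)\Big(y_0^2+\sum\sigma_t^2\Big)^2.$$
The event $\{\sum z_t\ge0\}$ has probability $1/2$, and on it $\sum\sigma_t^2\ge n$ by Jensen's inequality. On that event, the weights $p_t=\sigma_t^2/\sum_s\sigma_s^2$ satisfy

$$\|p\|^2=O_p(k/n). \tag{A.13}$$

Now $\operatorname{Var}(z_t-z_s)\ge v(1-\phi^{2|t-s|})\ge c_0(|t-s|\wedge v)$, and $\operatorname{Var}z_t\le C(v\wedge n)$. Lemma A.6(a) with $f=1$ gives
$$\mathbb E\sum_{s,t}p_sp_t(|t-s|\wedge v)\le C\,\mathbb E\max_tz_t\le C\sqrt{(v\wedge n)\log n}.$$
Choose integers $h_n$ with $\sqrt{(v\wedge n)\log n}\ll h_n\ll v\wedge n$. Then $\sum_{|t-s|>h_n}p_sp_t\xrightarrow{p}0$. With probability tending to one, some interval of $2h_n+1$ dates therefore has $p$-mass at least $1/2$.

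Cut this interval into at most $C(1+h_n/k)$ windows of length at most $k$. Cauchy–Schwarz gives $\|p\|^2\ge c_0k/(k+h_n)$. Since $k+h_n=o(n)$, this contradicts (A.13).

**Part (a).** Pass to subsequences satisfying (5). By Lemma A.1(a), $\beta<1$ implies $\kappa\asymp n$ and hence $\omega=1$. So if $\omega<1$, part (b) applies and gives
$$T_n\Rightarrow\sqrt{2c}\,Z+2c\sqrt{\omega/(1-\omega)}\,\mathcal Y_\beta^\circ.$$
Comparing moduli of characteristic functions, this limit is $\mathcal N(0,2c)$ exactly when $\omega=0$. If $\omega=1$, parts (b)–(d) show that $T_n$ is not tight, because the limits in (b) and (c) have no atom at zero. ∎

### A.3 Proof of Theorem 4.3

**Proof of Lemma 4.1.** By Lemma A.3, $\mathcal E=o_p(\Lambda)$. We may therefore replace $y_0$ by zero and $\sigma_t$ by $\sqrt{X_t}$. Put $\psi(s)=s^2/2$ if $\beta\ge1$, and $\psi(s)=\Psi_\beta(s\sqrt{1-\beta}\,L)$ otherwise. For finitely many disjoint intervals with $|I_j|/k\to\lambda_j\in(0,\infty)$,

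$$\mathbb E\exp\Big\{i\Lambda^{-1/2}\sum_js_j\sum_{t\in I_j}\sqrt{X_t}\,\varepsilon_t\Big\}\to\exp\Big\{-\sum_j\lambda_j\psi(s_j)\Big\}. \tag{A.14}$$

For $\beta\ge1$, this follows from (A.3) and the Lindeberg theorem given $\mathcal G$. For $\beta<1$, it follows from Lemma A.5 with $a=0$ and from $b/\Lambda\to1-\beta$. The uncovered dates are negligible by Lemma A.1(c).

Let $f$ be a compactly supported step function with $0\le f(x)\le e^{-cx}$. Replace $\rho^{-t}$ by $f(t/k)$ in $W_n$, and $\rho^{-(n+1-t)}$ by $f((n+1-t)/k)$ in $V_n$. The two supports are eventually disjoint. By (A.14), the normalized pair has limiting exponent $\{\psi(s)+\psi(s')\}\int f^{2(\beta\wedge1)}$.

Let $\Delta$ be the conditional variance of either replacement error. Lemma A.1(c) gives
$$\limsup_n\mathbb E[1\wedge\Delta/\Lambda]\le C\int_0^\infty|e^{-cx}-f(x)|^{\beta\wedge1}dx.$$
Letting $f\uparrow e^{-cx}$ yields the exponent $\{\psi(s)+\psi(s')\}/\{2c(\beta\wedge1)\}$. ∎

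**Proof of Lemma 4.2.** For every $p>0$ we have $(n/k)\rho^{-np}\to0$. Lemma A.1(c) with $a_t=\rho^{-n}$, together with Lemma A.3, gives $\rho^{-n}\sum_{t\le n}\sigma_t^2=o_p(\Lambda)$. In the identity
$$U_n=\rho^nW_nV_n-\sum_{1\le t\le j\le n}\rho^{t-1-j}u_tu_j,$$
the last sum has conditional $L^1$ norm at most $2\sum\sigma_t^2$. This proves the first claim. The second follows from (A.12), $y_n=\rho^nW_n$ and Lemma 4.1. ∎

The two lemmas prove **part (b)**. By a subsequence argument, they also prove sufficiency in part (a).

**Part (c).** Suppose $S_n$ is tight. Put
$$a_0=y_0^2,\quad a_t=\rho^{-2t}\sigma_t^2,\quad d_t=\rho^{-2(n+1-t)}\sigma_t^2,\quad A=\sum_{t=0}^na_t,\quad B=\sum_{t=1}^nd_t.$$
Since $\mathbb E_{\mathcal G}D_n\le Ck\rho^{2n}A$, we have $U_n=O_p(\rho^nA)$. Lemma A.4(b) then gives
$$\sum_{j<t}a_jd_t=\rho^{-2n}\mathbb E_{\mathcal G}U_n^2=O_p(A^2).$$
For $j>t$ we have $a_jd_t\le a_td_j$. Lemma A.6(b) gives $\sum_{t\ge1} a_td_t=O_p(\sum_{t\ge2} a_{t-1}d_t)$. Hence $AB=O_p(A^2)$, that is, $B=O_p(A)$.

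Let $h=\lfloor n/6\rfloor$, $A'=\sum_{1\le t\le4h}a_t$ and $B'=\sum_{t>n-h}d_t$. Since $\sum_{t>4h}a_t\le\rho^{2n+2-16h}B=o(B)$, it follows that $B'=O_p(k+A')$. We contradict this by proving

$$\inf_{K>0}\ \liminf_n\ \mathbb P\{B'>K(k+A')\}>0. \tag{A.15}$$

*Step 1: two changes of measure.* For any event $E$, the entropy inequality states that $\mathbb P'(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2$. It thus suffices to prove (A.15) after a change of law with bounded relative entropy.

First, whenever $\phi>1-1/n$, replace $\phi$ by $1-1/n$. The relative entropy is at most $(2\alpha^2n^2)^{-1}\sum_{t\le n}\alpha^2t\le1$, and $v/\log k\to\infty$ still holds.

Second, replace $(z_t)_{t>n-h}$ by a stationary stretch independent of $(z_t)_{t\le4h}$. On these coordinates, this changes only the transition across a gap of length $g\ge n/6$, from $\mathcal N(\phi^gz_{4h},v(1-\phi^{2g}))$ to $\mathcal N(0,v)$. Since $\phi^{2g}\le e^{-1/3}$, the relative entropy is at most $(1-e^{-1/3})^{-1}$.

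Now $A'$ and $B'$ are independent. By reversibility, $B'$ has the law of $B^*=\sum_{t\le h}\rho^{-2t}X_t$.

*Step 2: a common level.* Choose $x_n$ with $\mathbb P(B^*>x_n)=1/16$. Jensen's inequality gives $\mathbb P(B^*\ge\sum_{t\le h}\rho^{-2t})\ge1/2$, so $x_n\ge c_0k$. The event $\{z_0^*\ge0\}$ is independent of $A'$, and on it $\sigma_t^2\le X_t$. Splitting the dates into four stretches of length $h$ gives
$$\mathbb P(A'>4x_n)\le2\,\mathbb P\Big(\sum_{t\le4h}\rho^{-2t}X_t>4x_n\Big)\le8\,\mathbb P(B^*>x_n)=\tfrac12.$$

*Step 3: anti-concentration.* Put $G(\lambda)=\log\sum_{t\le h}\rho^{-2t}e^{\lambda z_t^*}$ and $f(s)=(1+x_ne^{-s})^{-1}$, so that $0\le f'\le f\le1$. Lemma A.6(a), in which $C_{tt}=v$, and convexity of $G$ give
$$v\,\mathbb Ef'(G(1))\le\mathbb E[G'(1)]_+\le\mathbb E[G(2)-G(1)]_+\le\mathbb E[G(2)]_++\sqrt v+C.$$
The last step uses $G(1)\ge z_1^*-2\log\rho$. For fixed $\epsilon\in(0,1)$, Jensen's inequality gives
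$$\mathbb E[G(2)]_+\le\epsilon^{-1}\log\Big(1+e^{2\epsilon^2v}\sum_t\rho^{-2\epsilon t}\Big)\le2\epsilon v+O(\log k).$$
Since $\log k=o(v)$ and $\epsilon$ is arbitrary, $\mathbb Ef'(\log B^*)\to0$. Hence $\mathbb P(x_n<B^*\le Kx_n)\to0$ for every $K$.

Combining the steps, $\mathbb P(A'\le4x_n,\ B'>Kx_n)\ge1/32-o(1)$ under the new law. Since $k\le Cx_n$, this proves (A.15) and part (c).

**Necessity in part (a).** If $\limsup v/\log k>2$, then (b) or (c) applies along a subsequence. It remains to show that $\mathcal W_\beta'/\mathcal W_\beta$ is not standard Cauchy for $\beta<1$.

Write $\Psi_\beta(sL)=|s|^{2\beta}(c_1-ic_2\operatorname{sgn}s)$ with $c_1>0$. Fourier inversion gives
$$\mathbb P(\mathcal W_\beta>0)=\frac12+\frac{\arctan(c_2/c_1)}{2\pi\beta}.$$
A standard Cauchy ratio is positive with probability $1/2$. This forces $\mathbb P(\mathcal W_\beta>0)=1/2$, so $c_2=0$.

Then $\mathcal W_\beta$ is symmetric stable. It has the law of $\sqrt{\mathcal A}\,Z$, with $\mathcal A$ a nondegenerate positive $\beta$-stable variable independent of $Z$. The logarithm of the absolute ratio is therefore distributed as $\log|\mathcal C|$ plus the independent nondegenerate variable $\frac12\log(\mathcal A'/\mathcal A)$. Comparing characteristic functions near zero shows that this is not the law of $\log|\mathcal C|$. ∎
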